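# A memory threshold for solving variational inequalities without monotonicity under inexact evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a 1-Lipschitz mapping on $\mathbb R^n$ whose dual variational inequality has a solution in the unit ball. Suppose that each evaluation point is subject to an error of at most $\varepsilon/20$, which may depend on the iteration. The extragradient method finds a point with $\|F(x)\|\le\varepsilon$ using $O(\varepsilon^{-2})$ evaluations and $O(n\ln(1/\varepsilon))$ bits of memory. With $O(n^2\ln^2(1/\varepsilon))$ bits, $O(n\ln(1/\varepsilon))$ evaluations suffice. We prove that the exponent 2 cannot be improved until the memory is nearly quadratic: for $0<\theta<1/2$ and sufficiently small $\varepsilon$, every randomized method with at most $n^2/\ln^{35/\theta}(1/\varepsilon)$ bits needs $\varepsilon^{-2+3\theta}$ evaluations in the worst case. The proof also gives the optimal exponent for convex feasibility with subquadratic memory and an iteration-dependent separation oracle. Exact evaluation of a fixed mapping is not covered.

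**Key words.** Variational inequality, dual solution, extragradient method, limited memory, oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The problem $\mathrm{VI}(F,C)$ asks for $x\in C$ satisfying

$$\langle F(x),y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

If the dual variational inequality has a solution, each step of the extragradient method [11] produces a halfspace containing that solution, whether or not $F$ is monotone. Methods for this problem differ in how many of these halfspaces they remember.

The classical method remembers none. Ye and He [16] project onto the intersection of all of them and obtain convergence of the whole sequence; see also [5]. Lei and He [12] avoid this increasingly expensive projection by using only the most violated halfspace, but they still store all the halfspaces. Anagnostides, Farina, Sandholm and Zhang [1] insert the halfspaces into the ellipsoid method. For Lipschitz mappings they reach accuracy $\varepsilon$ in time polynomial in $n$ and $\ln(1/\varepsilon)$, at the price of storing an $n\times n$ matrix. It is natural to ask whether a smaller, well-chosen collection of halfspaces, or any other summary of the past, gives part of this speedup.

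Questions of this kind were posed for convex minimization in [15] and studied in [13, 4, 14]. The closest result is due to Blanchard [3]. It concerns finding a point of a convex set that contains a ball of radius $\varepsilon\ge\exp(-n^{o(1)})$, given a separation oracle. With $n^{1+\beta}$ bits, his lower bounds have the following exponents of $1/\varepsilon$, up to $o(1)$ terms and powers of $n$:

$$\frac{2(1-\beta)}{1+1.01\beta}\quad\text{for deterministic methods},\qquad 2(1-4\beta)\quad\text{for randomized methods}.$$

These match the upper exponent 2 only for nearly linear memory, and the second is void for $\beta\ge1/4$. Yu and Blanchard [17] treat the different regime of very high accuracy.

We show that the exponent is 2 for every $\beta<1$, even for randomized methods. More precisely:

- For convex feasibility with an iteration-dependent oracle, we obtain this exponent whenever the memory is smaller than $n^2$ by a sufficiently large polylogarithmic factor in $1/\varepsilon$, with an arbitrarily small loss. For polynomial accuracy and fixed $\beta<1$, the bound is $\Omega(\varepsilon^{-2})$ (Corollary 3.1).
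- We obtain the same exponent for unconstrained variational inequalities with a fixed, single-valued, 1-Lipschitz mapping and a dual solution (Theorem 3.2). Here evaluation points may have iteration-dependent errors, of a size small enough for the extragradient and cutting-plane methods to keep their usual guarantees.

The use of a hidden random matrix that is too large to store comes from [13]. Testing a point against random subspaces that are renewed on several time scales comes from [3]. Our main new tool is Lemma 3.1, which confines all predictable near-null vectors of a Gaussian matrix to a neighborhood of one low-dimensional subspace, losing only a constant factor in accuracy. Its greedy proof is modeled on the decompositions of discrete distributions in [8, 6]. To pass to Lipschitz mappings, we embed a hard fixed point problem [10, 2] on a scale small enough to preserve the dual solution.

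## 2. Preliminaries

The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, and $B(z,r)$ is a closed ball. We take $C=\mathbb R^n$, so the natural residual of (1.1) is $F(x)$.

**Definition 2.1.** The class $\mathcal F_n$ consists of all 1-Lipschitz mappings $F:\mathbb R^n\to\mathbb R^n$ for which some $z\in B(0,1)$ solves the dual variational inequality

$$\langle F(y),y-z\rangle\ge0,\quad\forall\,y\in\mathbb R^n.\tag{2.1}$$

A point $x$ is an *$\varepsilon$-solution* if $\|F(x)\|\le\varepsilon$.

Taking $y=z-sF(z)$ and letting $s\downarrow0$ shows that $F(z)=0$.

**Definition 2.2.** An *$M$-bit method* has a random seed $\omega$ and a state $S_t\in\{0,1\}^M$, where $S_0$ depends only on $\omega$. At step $t=0,1,\dots$ it requests a point $x^t$ determined by $(t,\omega,S_t)$. The next state is determined by $(t,\omega,S_t)$ and the answer received. These rules are arbitrary measurable functions.

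Thus randomness, the iteration counter and all computation within a step are free. A final output is counted as a request.

**Definition 2.3.** Evaluation is *$\delta$-inexact* if the answer to $x^t$ is $F(\hat x^t)$ for some $\hat x^t\in B(x^t,\delta)$.

The following proposition is the usual separation property of the extragradient step, with errors included; compare [1].

**Proposition 2.1.** Let $F\in\mathcal F_n$ and $\delta\le\varepsilon/20$, and let $g$ be a $\delta$-inexact value at $x$. If $\|g\|\le0.95\varepsilon$, then $x$ is an $\varepsilon$-solution. Otherwise, let $g'$ be a $\delta$-inexact value at a point of $B(x-g/4,\varepsilon/20)$. Then $g'\ne0$ and

$$\langle g',x-z\rangle\ge\frac{\varepsilon}{10}\|g'\|.\tag{2.2}$$

*Proof.* The first assertion follows from Lipschitz continuity. For the second, write $g'=F(\hat y)$, where $\hat y=x-g/4+e$ and $\|e\|\le\varepsilon/10$. Then

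$$\|g'-g\|\le\|g\|/4+0.15\varepsilon\le\|g\|/2.$$

Hence $g'\neq0$, and the angle between $g$ and $g'$ is at most $\pi/6$. By (2.1),

$$\langle g',x-z\rangle\ge\langle g',x-\hat y\rangle\ge\Big(\frac{\sqrt3}{8}\|g\|-\frac\varepsilon{10}\Big)\|g'\|\ge\frac\varepsilon{10}\|g'\|.\qquad\square$$

A *Gaussian* matrix or vector has independent standard normal entries.

**Lemma 2.1.** If $\xi\in\mathbb R^h$ is Gaussian and $v\in\mathbb R^h$, then $\Pr(\|\xi+v\|\le\sqrt h/5)\le e^{-h}$.

*Proof.* The density is at most $(2\pi)^{-h/2}$, and the ball has volume at most $(2\pi e)^{h/2}5^{-h}$. Finally, $\sqrt e/5<1/e$. □

We also use two known results. The first is Theorem II.13 of [7].

**Lemma 2.2.** Let $X$ be an $a\times b$ Gaussian matrix with $a\ge b$, and let $s>0$. Each of the events

$$\|X\|>\sqrt a+\sqrt b+s,\qquad \sigma_{\min}(X)<\sqrt a-\sqrt b-s$$

has probability at most $e^{-s^2/2}$.

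In particular, let $Q$ be a $k\times m$ Gaussian matrix and $W\subset\mathbb R^m$ a fixed subspace of dimension at most $k/16$. With probability at least $1-e^{-k/32}$,

$$\|Qv\|\ge\tfrac12\sqrt k\,\|v\|,\quad\forall\,v\in W.\tag{2.3}$$

The second result is Babichenko's extension [2] to randomized algorithms of the lower bound of Hirsch, Papadimitriou and Vavasis [10]. It places no restriction on memory.

**Lemma 2.3.** There are constants $c_0\in(0,1)$ and $C_0>0$ such that the following holds for all sufficiently large $q$. For every randomized algorithm making at most $2^{c_0q}$ evaluations, there is a mapping $f:[0,1]^q\to[0,1]^q$, $C_0$-Lipschitz in the maximum norm, for which the algorithm finds a point with $\|f(v)-v\|_\infty\le c_0$ with probability at most $1/4$.

## 3. Main Results

We first record the two benchmark methods. They are finite-precision versions of standard methods, in the spirit of [15].

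**Algorithm 1.**

Step 0. Given $0<\varepsilon\le1/2$, set $x=0$ and $K=B(0,2)$.

Step 1. Obtain a value $g$ at $x$. If $\|g\|\le0.95\varepsilon$, stop. Otherwise round $x-g/4$ to an $(\varepsilon/20)$-net of $B(0,3)$ and obtain a value $g'$ there.

Step 2. Use one of the following rules throughout, and return to Step 1.

(A) Replace $x$ by $x-(\varepsilon/10)g'/\|g'\|$, rounded to an $(\varepsilon^2/1000)$-net of $B(0,2)$.

(B) Round $g'/\|g'\|$ to a vector $v$ in an $(\varepsilon/100)$-net of the unit sphere. Replace $K$ by $\{u\in K:\langle v,u-x\rangle\le0\}$, and then replace $x$ by the center of gravity of $K$.

**Proposition 3.1.** Let $F\in\mathcal F_n$, and let evaluation be $\delta$-inexact with $\delta\le\varepsilon/20$. Rule (A) finds an $\varepsilon$-solution with $O(\varepsilon^{-2})$ evaluations and $O(n\ln(1/\varepsilon))$ bits. Rule (B) does so with $O(n\ln(1/\varepsilon))$ evaluations and $O(n^2\ln^2(1/\varepsilon))$ bits.

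*Proof.* The nets can be chosen so that each of their points is described by $O(n\ln(1/\varepsilon))$ bits. If $\|x\|\le2$, then $\|g\|\le4$, so Step 1 is well defined.

Under (A), inequality (2.2) decreases $\|x-z\|^2$ by at least $\varepsilon^2/100$. Rounding increases it by at most $3\varepsilon^2/1000$. Its initial value is at most 1, which proves the first assertion.

Under (B), we have $\langle v,x-z\rangle\ge\varepsilon/20$, so $K$ always contains $B(z,\varepsilon/20)$. By Grünbaum's inequality [9], each iteration multiplies the volume of $K$ by at most $1-1/e$. There are therefore $O(n\ln(1/\varepsilon))$ iterations. The list of vectors $v$ determines $K$ and $x$, which gives the memory bound. □

We now turn to lower bounds. The next lemma describes what $M$ bits can reveal about the near-null vectors of a Gaussian matrix.

**Lemma 3.1.** Let $X$ be an $h\times N$ Gaussian matrix, and let $S$ be a measurable function of $X$ with at most $2^M$ values. Let $\Delta>0$ and $e^{-h/2}\le p<1$. There are finitely many disjoint events $Z$, determined by $X$ and of total probability at least $1-p$, and subspaces $U_Z\subset\mathbb R^N$, such that:

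(C1) $S$ is constant on $Z$.

(C2) $\dim U_Z\le1+2M/h$.

(C3) For every fixed $w$ with $\operatorname{dist}(w,U_Z)>\Delta$,

$$\Pr\big(\|Xw\|\le\Delta\sqrt h/5\ \big|\ Z\big)\le p.$$

*Proof.* Write $E(w)=\{\|Xw\|\le\Delta\sqrt h/5\}$. Suppose that each of $w_1,\dots,w_r$ has distance greater than $\Delta$ from the span of its predecessors. Given $Xw_1,\dots,Xw_{i-1}$, the vector $Xw_i$ is a fixed vector plus a Gaussian vector multiplied by this distance. Lemma 2.1 therefore gives

$$\Pr\big(E(w_1)\cap\dots\cap E(w_r)\big)\le e^{-hr}.\tag{3.1}$$

Let $Y$ be an event on which $S$ is constant, with $\Pr(Y)>p2^{-M}$. Start from $Z=Y$ and $U=\{0\}$. As long as some $w$ satisfies

$$\operatorname{dist}(w,U)>\Delta\quad\text{and}\quad\Pr(E(w)\mid Z)>p,$$

replace $Z$ by $Z\cap E(w)$ and $U$ by $U+\mathbb Rw$. After $r$ replacements, (3.1) yields

$$p^{r+1}2^{-M}\le\Pr(Z)\le e^{-hr}.$$

Since $p\ge e^{-h/2}$, this forces $r\le1+2M/h$. The process thus ends with a pair $(Z,U)$ satisfying (C1)–(C3).

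Remove $Z$ from $Y$ and repeat while the remainder has probability greater than $p2^{-M}$. Each removed event has probability at least $p^{2+2M/h}2^{-M}$, so only finitely many are removed. Doing this for each level set of $S$ leaves out a total probability of at most $p$. □

The next theorem is the central estimate. A method is shown a sequence of affine maps with a common zero, yet it fails to make the next map small in every round.

**Theorem 3.1.** Let $d,M,P$ be positive integers, let $\alpha\in(0,1)$, and put $\rho=\alpha^{-1/P}$. Assume

$$M\le\frac{d^2}{P\rho^2},\qquad\ln\frac1\alpha\le\frac d{\rho^2},\qquad\rho^2\ge10^9P.\tag{3.2}$$

Then there are an integer $T$ with

$$(10^{-9}/P)^P\alpha^{-2}\le T\le\alpha^{-2}\tag{3.3}$$

and random affine maps $\ell_0,\dots,\ell_{T-1}$ on $\mathbb R^d$ with the following property. Let any $M$-bit method, with an independent seed, request $u^t\in\mathbb R^d$ and receive the whole map $\ell_t$ as its answer. With probability at least $1-\alpha$, both of the following hold:

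(a) There is $z\in B(0,1)$ such that $\ell_t(u)=L_t(u-z)$ and $\|L_t\|\le1$ for all $t<T$.

(b) $\|\ell_t(u^t)\|>\alpha$ for all $t<T$.

*Proof.* **Step 1: parameters.** Set

$$k=\Big\lfloor\frac{10^6d}{\rho^2}\Big\rfloor,\quad h=\Big\lfloor\frac d{32P}\Big\rfloor,\quad m=2h,\quad G=\Big\lfloor\frac{2\rho^2}{10^9P}\Big\rfloor,\quad T=G^P,$$

$$\kappa=\sqrt{(d+1)/k},\qquad p=e^{-k/32},\qquad\eta_j=\rho^{j-P}/32\quad(1\le j\le P).$$

Then $G\ge2$, $P\le T$, and (3.3) holds. From (3.2) we get $d/\rho^2\ge10$. Consequently

$$k\ge9\cdot10^5d/\rho^2,\qquad d/P\ge500Gk,\qquad h\ge d/(64P).$$

It follows that

$$Gk\le h,\qquad1+\frac{2M}h\le\frac k{16},\qquad\kappa\le\frac\rho{600},\qquad e^{-h/2}\le p\le\alpha^6.\tag{3.4}$$

**Step 2: the maps.** Take independent Gaussian matrices $A_j$ of size $m\times(d+1)$ and $Q_{j,i}$ of size $k\times m$. At time $t$, level $j$ uses

$$V_{j,t}=\frac{1}{\sqrt{km}}\,Q_{j,\lfloor t/G^{j-1}\rfloor}A_j.$$

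Thus level $j$ is renewed every $G^{j-1}$ steps. For $w=(u,1)\in\mathbb R^{d+1}$, define

$$\ell_t(u)=\Big(\frac\alpha{\eta_j}V_{j,t}w\Big)_{j=1}^P.$$

Write $w^t=(u^t,1)$ and $\nu_j(w)=\|A_jw\|/\sqrt m$.

Stack the $A_j$ into a matrix $[A\ \ b]$, where $b$ is the last column. It has $Pm\le d/16$ rows. Let $\mathcal E$ be the event that

$$\|A_j\|\le3\sqrt{d+1},\qquad\|Q_{j,i}\|\le3\sqrt m,\qquad\sigma_{\min}(A^\top)\ge\sqrt d/2\ge\|b\|$$

for all matrices used. By Lemma 2.2, $\Pr(\mathcal E^c)\le4PTp$. On $\mathcal E$,

$$\|V_{j,t}\|\le9\kappa,\qquad\nu_j(w)\le3\kappa\|w\|,\tag{3.5}$$

and $Az+b=0$ has a solution in $B(0,1)$. The $j$th block of the linear part of $\ell_t$ has norm at most $288\kappa\rho^{-j}\le\rho^{1-j}/2$. Hence $\mathcal E$ implies (a).

**Step 3: the first level.** The matrix $Q_{1,t}$ is independent of $(A_1,w^t)$. By (2.3), except with probability $Tp$,

$$\nu_1(w^t)\le2\|V_{1,t}w^t\|\quad\text{for all }t<T.\tag{3.6}$$

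**Step 4: passing to the next level.** Fix $j<P$ and a window $I=\{iG^j,\dots,(i+1)G^j-1\}$. We claim that the probability that $\mathcal E$ holds and the implication

$$\nu_j(w^t)\le4\eta_j,\quad\|V_{j+1,t}w^t\|\le\eta_{j+1}\quad\Longrightarrow\quad\nu_{j+1}(w^t)\le4\eta_{j+1}\tag{3.7}$$

fails for some $t\in I$ is at most $(|I|+2)p$.

During $I$, level $j+1$ uses the single matrix $Q^*=Q_{j+1,i}$, which has not been used before. Condition on the seed, on all $A_l$ with $l\neq j$, and on all $Q$-matrices except $Q^*$.

The matrices $Q_{j,\cdot}$ used during $I$ have $Gk\le h$ rows in total. Choose an $h\times m$ matrix $R$ with orthonormal rows that are orthogonal to all of these rows. Condition also on $A_j-R^\top RA_j$. By orthogonal invariance, the remaining random objects

$$X=RA_j\quad\text{and}\quad Q^*$$

are independent Gaussian matrices.

The state $S$ at the start of $I$ is now a function of $X$ alone. The answers during $I$ do not depend on $X$, by the choice of $R$. Therefore every $w^t$ with $t\in I$ is a function of $(S,Q^*)$.

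Apply Lemma 3.1 with $\Delta=30\eta_j$. Except with probability $p$, one of its events $Z$ occurs. Given $Z$ and $Q^*$, each $w^t$ is fixed, and $X$ has its distribution conditional on $Z$. Moreover, $\nu_j(w^t)\le4\eta_j$ implies

$$\|Xw^t\|\le4\eta_j\sqrt{2h}\le\Delta\sqrt h/5.$$

By (C3), except with a further probability $|I|p$, every $t\in I$ with $\nu_j(w^t)\le4\eta_j$ satisfies

$$w^t=v+e,\qquad v\in U_Z,\qquad\|e\|\le\Delta.\tag{3.8}$$

Given $Z$, the subspace $A_{j+1}U_Z$ is fixed, has dimension at most $k/16$, and $Q^*$ is still Gaussian. By (2.3), except with a further probability $p$,

$$\nu_{j+1}(v)\le2\|V_{j+1,t}v\|,\quad\forall\,v\in U_Z,\ t\in I.\tag{3.9}$$

Suppose that none of these exceptions occurs, that $\mathcal E$ holds, and that $t$ satisfies the hypotheses of (3.7). By (3.4), $\kappa\Delta\le\eta_{j+1}/20$. Thus (3.5), (3.8) and (3.9) give

$$\nu_{j+1}(w^t)\le2(\eta_{j+1}+9\kappa\Delta)+3\kappa\Delta\le4\eta_{j+1}.$$

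This proves the claim under the conditioning. The event in the claim does not involve $Z$ or $U_Z$, so we may integrate out the conditioning.

**Step 5: the last level.** Over all $T$ steps, level $P$ uses only $G$ matrices $Q_{P,i}$. Choose $R$ for these matrices as in Step 4. The initial state depends only on the seed, so all the requests are independent of the Gaussian matrix $X=RA_P$.

We have $\|w^t\|\ge1$, while $\nu_P(w^t)\le4\eta_P=1/8$ implies $\|Xw^t\|\le\sqrt h/5$. By Lemma 2.1, except with probability $Tp$,

$$\nu_P(w^t)>4\eta_P\quad\text{for all }t<T.\tag{3.10}$$

**Step 6: conclusion.** All the exceptional events together have probability at most

$$4PTp+2Tp+3(P-1)Tp\le7PTp\le7\alpha^2\le\alpha.$$

Outside them, (a) holds. Suppose that $\|\ell_t(u^t)\|\le\alpha$ for some $t$. Then $\|V_{j,t}w^t\|\le\eta_j$ for every $j$. By (3.6) and repeated use of (3.7), we obtain $\nu_P(w^t)\le4\eta_P$. This contradicts (3.10) and proves (b). □

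**Remark 3.1.** Two choices of $P$ will be used.

(i) Fix $\sigma>0$ and $0\le\beta<1$, and suppose $\alpha\ge d^{-\sigma}$ and $M\le d^{1+\beta}$. Take $P=\lceil4\sigma/(1-\beta)\rceil$. Then $\rho^2\le d^{(1-\beta)/2}$, so (3.2) holds for large $d$ and small $\alpha$. Hence $T\ge c(\sigma,\beta)\alpha^{-2}$ with $c(\sigma,\beta)>0$.

(ii) Fix $0<\theta<1/2$, put $\Lambda=\ln(1/\alpha)$, and suppose $1\le M\le d^2/\Lambda^{17/\theta}$. Take $P=\lceil\theta\Lambda/(4\ln\Lambda)\rceil$. If $\alpha$ is small enough, depending only on $\theta$, then

$$P\le\frac{\theta\Lambda}{2\ln\Lambda},\qquad\Lambda^{2/\theta}\le\rho\le\Lambda^{4/\theta},\qquad d\ge\Lambda^{1+8/\theta}.$$

Thus (3.2) holds. Also $(10^9P)^P\le\Lambda^{2P}\le\alpha^{-\theta}$, so $T\ge\alpha^{-2+\theta}$.

**Corollary 3.1.** Assume (3.2). For every $M$-bit method there are a ball $B(z,\alpha)\subset\mathbb R^d$ with $\|z\|\le1$ and a separation oracle for it, whose answer depends only on the iteration number and the requested point, with the following property. The probability that one of the first $(10^{-9}/P)^P\alpha^{-2}$ requests belongs to the ball is at most $\alpha$.

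In particular, $\Omega(\alpha^{-2})$ requests are needed in the setting of Remark 3.1(i), and $\alpha^{-2+\theta}$ in that of Remark 3.1(ii).

*Proof.* Suppose (a) holds. If $\|\ell_t(u)\|>\alpha$, the oracle returns $g=L_t^\top\ell_t(u)$. For $v\in B(z,\alpha)$,

$$\langle g,u-v\rangle\ge\|\ell_t(u)\|^2-\alpha\|\ell_t(u)\|>0.$$

At other points outside the ball, it returns $u-z$.

Apply Theorem 3.1 to the run in which the answer is always $L_t^\top\ell_t(u^t)$, where $L_t$ is the linear part of $\ell_t$. When (a) and (b) hold, this is the run with the oracle just described, and no request lies in the ball. By averaging, some realization of the maps satisfies (a) and makes (b) hold with probability at least $1-\alpha$ over the seed. □

We now prove the lower bound for a single Lipschitz mapping.

**Theorem 3.2.** For every $0<\theta<1/2$ there is $\varepsilon_\theta>0$ such that the following holds. Let

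$$0<\varepsilon<\varepsilon_\theta,\qquad\delta\ge\varepsilon^{1+\theta},\qquad1\le M\le\frac{n^2}{\ln^{35/\theta}(1/\varepsilon)}.$$

For every $M$-bit method there are $F\in\mathcal F_n$ and a $\delta$-inexact evaluation rule such that, with probability at least $2/3$, none of the first $\varepsilon^{-2+3\theta}$ requests is an $\varepsilon$-solution. The point $\hat x^t$ depends only on $t$ and $x^t$, and may be disclosed to the method.

*Proof.* It suffices to treat $\delta=\varepsilon^{1+\theta}$. With $c_0$ from Lemma 2.3, set

$$q=\lceil3\ln(1/\varepsilon)/c_0\rceil,\qquad a=5q\varepsilon/c_0,\qquad\alpha=a^2q/\delta,\qquad d=n-2q.$$

For small $\varepsilon$ we have $d\ge n/2$, $\delta\le a$, and $\varepsilon\le\alpha\le\varepsilon^{1-5\theta/4}$. Remark 3.1(ii), applied with $\theta/2$, provides the maps of Theorem 3.1 with

$$\varepsilon^{-2+3\theta}\le T\le\varepsilon^{-2}\le2^{c_0q}.$$

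Write $x=(u,y,s)\in\mathbb R^d\times\mathbb R^q\times\mathbb R^q$. We construct $F$ from a realization satisfying (a) and from a mapping $f:[0,1]^q\to[0,1]^q$ that is $C_0$-Lipschitz in the maximum norm.

**The variable $u$.** Let $\Pi_\alpha$ be the projection onto the ball of radius $\alpha$ about the origin, and let $\varphi(r)=\min\{1,\max\{0,r\}\}$. Define

$$\Phi_t(u)=L_t^\top\Pi_\alpha(\ell_t(u))+\varphi\Big(2-\frac{2\|\ell_t(u)\|}\alpha\Big)\Pi_\alpha(u-z),$$

and put $\Phi_t=\Phi_0$ for $T\le t<2^q$. Each $\Phi_t$ is 4-Lipschitz and has norm at most $2\alpha$. Both summands have nonnegative inner product with $u-z$. Furthermore,

$$\langle\Phi_t(u),u-z\rangle\ge\alpha^2/4\quad\text{if }\|u-z\|\ge\alpha/2.\tag{3.11}$$

Indeed, the first summand gives this bound if $\|\ell_t(u)\|\ge\alpha/2$, and the second gives it otherwise.

**The variable $s$.** Let $\mu=\delta/\sqrt q$ and $\tau(r)=\operatorname{dist}(r/\mu,2\mathbb Z)$. If $t$ has binary digits $t_1,\dots,t_q$, set

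$$\psi_t(s)=\prod_{i:\,t_i=1}\tau(s_i)\prod_{i:\,t_i=0}\big(1-\tau(s_i)\big).$$

These weights are nonnegative and sum to 1. Changing one coordinate at a time gives

$$\sum_t|\psi_t(s)-\psi_t(s')|\le2\sum_i|\tau(s_i)-\tau(s'_i)|\le\frac{2q}\delta\|s-s'\|.\tag{3.12}$$

At step $t$, the evaluation rule rounds each $s_i$ to a nearest point of $\mu(2\mathbb Z+t_i)$ and leaves $u$ and $y$ unchanged. The error is at most $\delta$, and the rounded point satisfies $\psi_t(\hat s)=1$.

**The variable $y$.** Let $\Pi$ be the projection onto $[0,1]^q$. Define

$$\zeta(u)=\varphi\Big(\frac{2\|u-z\|}\alpha-1\Big),\qquad H(u,y)=y-a\zeta(u)f(\Pi(y/a)).$$

The required mapping is

$$F(u,y,s)=\frac1{5q}\Big(\frac\delta\alpha\sum_t\psi_t(s)\Phi_t(u),\ H(u,y),\ 0\Big).\tag{3.13}$$

**Membership in $\mathcal F_n$.** Before division by $5q$, the first block is 4-Lipschitz in $u$ and, by (3.12), $4q$-Lipschitz in $s$. The second block is $(1+C_0\sqrt q)$-Lipschitz in $y$. Its Lipschitz constant in $u$ is at most $2a\sqrt q/\alpha\le2$. For large $q$ these constants sum to at most $5q$, so $F$ is 1-Lipschitz.

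We check (2.1) for $z^*=(z,0,0)$. If $\zeta(u)=0$, then $H=y$, and both blocks contribute nonnegative terms. If $\zeta(u)>0$, then (3.11) yields

$$5q\langle F(x),x-z^*\rangle\ge\frac{\delta\alpha}4+\|y\|^2-a\sqrt q\,\|y\|\ge\frac{\delta\alpha-a^2q}4=0.$$

Hence $F\in\mathcal F_n$.

**The run.** Consider an auxiliary run in which the request $(u^t,y^t,s^t)$ is answered by

$$\frac1{5q}\Big(\frac\delta\alpha L_t^\top\Pi_\alpha(\ell_t(u^t)),\ y^t-af(v^t),\ 0\Big),\qquad v^t=\Pi(y^t/a).\tag{3.14}$$

Regard the maps $\ell_t$ as internal randomness. This run is then a randomized algorithm making $T$ evaluations of $f$. By Lemma 2.3, we can fix $f$ so that, with probability at least $3/4$,

$$\|v^t-f(v^t)\|_\infty>c_0\quad\text{for all }t<T.\tag{3.15}$$

For this fixed $f$, the same run is an $M$-bit method in the setting of Theorem 3.1. Therefore (a), (b) and (3.15) hold together with probability at least $3/4-\alpha\ge2/3$. By averaging, we can fix maps satisfying (a) for which (b) and (3.15) hold with probability at least $2/3$ over the seed. This fixes $F$.

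Suppose that (b) and (3.15) hold. Then $\|u^t-z\|\ge\|\ell_t(u^t)\|>\alpha$. Thus $\zeta(u^t)=1$, and the second summand of $\Phi_t(u^t)$ vanishes. The answer (3.14) consequently equals $F(\hat x^t)$. By induction on $t$, the auxiliary run is the actual run.

Finally, $\Pi$ is nonexpansive in the maximum norm and fixes $f(v^t)$. Hence, for all $t<T$,

$$\|F(x^t)\|\ge\frac a{5q}\|y^t/a-f(v^t)\|_\infty\ge\frac a{5q}\|v^t-f(v^t)\|_\infty>\frac{ac_0}{5q}=\varepsilon.\qquad\square$$

**Remark 3.2.** For small $\varepsilon$, the error level $\delta=\varepsilon/20$ satisfies the hypotheses of both Proposition 3.1 and Theorem 3.2. The upper and lower bounds therefore concern the same problem. The proof needs the evaluation errors, since they prevent the method from choosing which map $\ell_t$ it sees. We do not know whether Theorem 3.2 holds for $\delta=0$. No attempt has been made to optimize the constants.

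## 4. Examples

The bounds are asymptotic, so we illustrate them by choices of parameters.

**Example 4.1.** Let $\varepsilon=n^{-\sigma}$ with $\sigma>1/2$ fixed, and let $\delta=\varepsilon/20$. Modify the method of [12] or [16] so that it retains only $n^\beta$ halfspaces, where $\beta<1$ and each halfspace is recorded in $n\ln^{O(1)}n$ bits. Any deterministic or random rule for discarding and aggregating halfspaces is allowed, as is any rule for choosing the next point.

By Theorem 3.2, the modified method needs $n^{2\sigma-o(1)}$ evaluations on some member of $\mathcal F_n$. Rule (A) retains no halfspace and uses $O(n^{2\sigma})$ evaluations. Rule (B) retains $O(n\ln n)$ halfspaces and uses $O(n\ln n)$ evaluations.

**Example 4.2.** Consider convex feasibility with an iteration-dependent separation oracle, $n^{1+\beta}$ bits, and accuracy $\varepsilon\to0$ with $\varepsilon\ge\exp(-n^{o(1)})$. Table 1 lists the lower bounds on the exponent of $1/\varepsilon$. It omits $o(1)$ terms, and also the powers of $n$ lost in [3]. The upper exponent is 2 in every row.

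Table 1: lower exponents for Example 4.2

| $\beta$ | Deterministic, [3] | Randomized, [3] | Randomized, Corollary 3.1 |
|---|---|---|---|
| 0.1 | 1.63 | 1.2 | 2 |
| 0.25 | 1.20 | 0 | 2 |
| 0.5 | 0.66 | none | 2 |
| 0.9 | 0.10 | none | 2 |
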